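# Longest Pivot Sequences of Primal and Dual Simplex Algorithms for the Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many pivots a simplex algorithm for the maximum flow problem can perform, and whether the answer changes when the dual algorithm may drop any infeasible arc of its source-sink path instead of a most infeasible one. Capacities are positive, and dual pivots are counted until the return arc enters the basis or the path offers no leaving arc. For each fixed connected underlying graph, with parallel arcs allowed, the worst case over networks with $m$ arcs is $\Theta(m^d)$ for the primal algorithm and for both dual algorithms. We describe the integer $d$ combinatorially. Without parallel arcs, the leaving rule matters. On $n$ nodes, the primal algorithm then performs at most $2^{O(n)}(m/n)^{n/4}$ pivots under every pivot rule, while the less restricted dual algorithm can perform $2^{-O(n)}(m/n)^{n/2}$.

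## 1. INTRODUCTION

In the maximum flow problem, we wish to send as much flow as the arc capacities allow from a source $s$ to a sink $t$. A simplex algorithm for this problem has many choices to make. Goldfarb and Hao [1990] showed that good choices lead to at most $nm$ primal pivots. Less is known about bad choices. Watanabe, Tanaka and Watanabe [2017] showed that the primal algorithm cannot cycle. Zadeh [1973] and Disser and Skutella [2018] constructed networks on which the successive shortest path algorithm and the minimum cost flow simplex algorithm take exponentially many steps. Blanchard, De Loera and Louveaux [2021] studied longest monotone paths on several other combinatorial polytopes.

Ahuja and Orlin [1997] proved that the primal algorithm is equivalent to a dual algorithm that always drops a most infeasible arc of the basis path from $s$ to $t$. We call this the *restricted* dual algorithm. They also described a *generic* version, which may drop any arc of that path with positive infeasibility. Their correspondence does not extend to this version. It is natural to ask whether the algorithms nevertheless have the same worst case.

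In this paper, we show that the answer depends on whether parallel arcs are allowed. We assume positive capacities, and count dual pivots until the return arc $(t,s)$ enters the basis or the basis path offers no leaving arc.

Our main result concerns networks with a fixed connected underlying graph $G$ and any number of parallel arcs. All three algorithms have worst case $\Theta(m^d)$, where $d$ is an integer that we call the *depth* of $G$. This identifies the classes of graphs over which every pivot rule is polynomial: they are the classes of bounded depth. We know of no earlier result that gives the worst case for each graph.

Without parallel arcs, the algorithms separate. The primal and restricted dual algorithms perform at most $2^{O(n)}(m/n)^{n/4}$ pivots. The worst case of the generic dual algorithm is $(m/n)^{n/2}$, up to a factor $2^{O(n)}$.

Three ideas come from earlier work. Watanabe et al. [2017] use the fact that an arc held to the source by an unchanging tree path cannot leave and return. The device of running a subnetwork forward and then backward appears in Zadeh [1973] and Disser and Skutella [2018]. Computing an exponent layer by layer, and matching it with nested loops, resembles the analysis of vector addition systems by Zuleger [2020].

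Section 2 describes the algorithms in common terms, and Section 3 defines the depth. Section 4 proves the main result. Section 5 treats networks without parallel arcs.

## 2. PRELIMINARIES

A network has $n$ nodes, $m$ arcs with capacities $0<u_e<\infty$, a source $s$ and a sink $t\ne s$. It is connected when directions are ignored. Paths are simple and may use arcs in either direction. Two arcs are *parallel* if they have the same tail and the same head. The linear program maximizes the flow on an additional return arc $(t,s)$, whose capacity $M$ exceeds the maximum flow value. We do not count this arc or include it in trees.

A *state* $(B,L,U)$ partitions the arcs into a spanning tree $B$, a set $L$ of arcs at their lower bounds, and a set $U$ of arcs at their upper bounds. Its *basis path* $P$ is the path from $s$ to $t$ in $B$. An *exchange* has two parts.

1. An arc of $P$ leaves $B$. It joins $U$ if it is forward on $P$, and $L$ otherwise. The tree splits into a source side and a sink side.
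2. An arc enters $B$. It is either an arc of $L$ from the source side to the sink side, or an arc of $U$ from the sink side to the source side.

A *run* of length $K$ is a sequence of states $(B_i,L_i,U_i)$, $1\le i\le K$, linked by exchanges. We write $P_i$ for the basis paths. An entering arc lies on the new basis path, and is forward on it exactly when it comes from $L$. This gives two properties.

**Property 1.** *If an arc leaves and later re-enters, the basis paths at these two consecutive events traverse it in opposite directions.*

**Property 2.** *A run read backward is a run with the source and sink interchanged.*

A run is *feasible* if there are feasible flows $x^0,\dots,x^K$ and amounts $\theta_i\ge0$ such that, for each $i$,

- $x^i$ arises from $x^{i-1}$ by sending $\theta_i$ units along $P_i$, and
- both flows are zero on $L_i$ and saturate $U_i$.

### The Primal Algorithm

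Consider $K$ consecutive primal pivots. Let $B_i$ consist of the arcs that are basic before the $i$th pivot, other than $(t,s)$, together with the entering arc. These trees form a feasible run whose amounts are the step lengths.

Conversely, in a feasible run, each state other than the first and last represents a primal pivot. Suppose that $x^0=0$. If $\theta_1>0$, all arcs of $P_1$ are forward, and the first state also represents a pivot, with any of these arcs entering. If $\theta_1=0$, then $x^1=0$. In both cases the primal algorithm can start from the zero flow and perform a nondegenerate pivot for each $i<K$ with $\theta_i>0$.

### The Dual Algorithms

The dual algorithms keep $M$ units on the return arc. A state then determines a flow $x$, which may violate the bounds on $B$. The *infeasibility* of an arc $e$ of $P$ is $x_e-u_e$ if $e$ is forward, and $-x_e$ if $e$ is backward.

The generic dual algorithm performs exchanges whose leaving arcs have positive infeasibility. If no arc can complete an exchange, the return arc enters. We count pivots up to and including this one, or until no arc of $P$ has positive infeasibility. The count is at most the length of the run. The generic algorithm need not have solved the problem by then.

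The restricted dual algorithm starts from a state whose bounds are met by some feasible flow, and always drops an arc of maximum infeasibility. Ahuja and Orlin [1997, Theorems 1 and 2] show that its states form a feasible run. They also show that every primal execution has a restricted dual counterpart with the same number of pivots.

The net flow across the cut defined by an arc of $P$ is $M$. Hence that arc has infeasibility at least $M-\sum_e u_e$, which gives a third property.

**Property 3.** *If $M$ exceeds the total capacity, the generic dual algorithm can follow any run.*

## 3. THE DEPTH OF A GRAPH

Graphs are undirected, have distinct terminals $s$ and $t$, and may have loops and parallel edges. A network is *over* $G$ if it has the nodes and terminals of $G$, and each arc is assigned to an edge with the same endpoints. Any number of arcs, in either direction, may lie over one edge.

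An edge is *active* if it lies on an $s$-$t$ path. The *active part* of $G$ consists of the active edges and their endpoints. An active edge is *two-way* if $s$-$t$ paths traverse it in both directions, and *one-way* otherwise. Active edges at $s$ or $t$ are one-way.

A *reduction* of $G$ is obtained by contracting a forest of one-way edges that does not connect $s$ to $t$, and deleting all other one-way edges. The *depth* $d(G)$ is zero if $G$ has no $s$-$t$ path. Otherwise,

$$d(G)=1+\max\{d(H): H\text{ is a reduction of }G\}.$$

An $s$-$t$ path in a reduction extends through contracted edges to an $s$-$t$ path in $G$. Therefore the active edges of a reduction are two-way in $G$. The extended path is longer by at least two edges, because its first and last edges are one-way.

If $G$ has a two-way edge, take an $s$-$t$ path through it and contract the one-way edges of that path. The resulting reduction still has an $s$-$t$ path. These observations give the following lemma.

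**Lemma 1.** *A graph of depth $d\ge1$ has an $s$-$t$ path with at least $2d-1$ edges, so $d\le n/2$. Moreover, $d=1$ if and only if no edge is two-way.*

By a theorem of Duffin [1965], the latter condition holds exactly when the active part is series-parallel between $s$ and $t$.

For an example at the other extreme, take a path $s=w_1,\dots,w_{2r}=t$. Add two nodes $a$ and $b$, adjacent to each other and to every $w_i$. We call this planar graph a *double fan*.

Each edge not incident to a terminal lies on a path $s,a,\dots,b,t$. Reversing the part from $a$ to $b$ shows that the edge is two-way. For $r\ge2$, contracting $w_1w_2$ and $w_{2r-1}w_{2r}$ therefore gives the next smaller double fan as a reduction. For $r=1$ the depth is 2. Hence a double fan has depth $r+1=n/2$.

## 4. EQUIVALENCE OF THE WORST CASES OVER A GRAPH

In this section, we bound the length of every run in terms of the depth. We then construct feasible runs whose length has the same order.

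### The Upper Bound

**Lemma 2.** *Let $d\ge1$. In a network with $m$ arcs over a graph $G$ of depth at most $d$, every run has length at most $(1+2m/d)^d$.*

**Proof.** Let $k$ arcs lie over one-way edges. By Property 1, none of them returns after leaving, so they take part in at most $2k$ exchanges. Cutting the run at these exchanges gives at most $2k+1$ segments.

Consider a segment with at least two states. Among the $k$ arcs, contract those in the tree and delete the others. This does not merge $s$ and $t$, since the first exchange of the segment removes another arc from the basis path. The segment becomes a run in a network with $m-k$ arcs over a reduction of $G$. That reduction has an $s$-$t$ path.

If $d=1$, no such segment exists, and the length is at most $2k+1$. If $d\ge2$, induction and the inequality of arithmetic and geometric means bound the length by

$$(1+2k)\Big(1+\frac{2(m-k)}{d-1}\Big)^{d-1}\le\Big(1+\frac{2m}{d}\Big)^d.\qquad ♦$$

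### Moves Between Trees

For the lower bound, we first choose the trees and afterwards fit capacities to them. A *move* replaces an edge on the $s$-$t$ path of a spanning tree by another edge, so as to obtain a spanning tree. The new edge lies on the new $s$-$t$ path, so moves are reversible.

**Lemma 3.** *If a graph with $n$ nodes equals its active part, any two of its spanning trees are linked by at most $n^2$ moves.*

**Proof.** The case $n=2$ is clear. Otherwise, adding the edge $st$ makes the graph 2-connected. By Lempel, Even and Cederbaum [1967], its nodes can then be numbered $s=v_1,\dots,v_n=t$ so that each nonterminal node has a lower and a higher neighbor. For each $i\ge2$, choose an edge $r_i$ of the original graph from $v_i$ to a lower neighbor. It suffices to reach the tree $\{r_2,\dots,r_n\}$ in $n^2/2$ moves.

Suppose that the current tree contains $r_2,\dots,r_i$ but not $r_{i+1}$. Remove the edge by which its $s$-$t$ path leaves $\{v_1,\dots,v_i\}$, and let $S$ be the source side. If $v_{i+1}\notin S$, insert $r_{i+1}$. Otherwise, insert an edge from the highest node $v$ of $S$ to a higher neighbor, and repeat.

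On repetition, the source side is contained in $S\setminus\{v\}$. Thus $r_{i+1}$ is inserted within $n-i$ moves, and none of $r_2,\dots,r_i$ is removed. Summing over $i$ proves the lemma. ♦

### Schedules

A *schedule* in a graph $\Gamma$ is a sequence of spanning trees with positive integer *durations*, in which consecutive trees are equal or differ by a move. While a tree is in force, we send flow at unit rate along its $s$-$t$ path. Fix an orientation of each edge, and call the net amount sent along the edge so far its *load*.

If a move removes an edge $f$ whose load is $y$, we call $(f,y)$ a *stop*. We count distinct stops only. The next lemma shows that each stop costs at most one arc, however often it is used.

**Lemma 4.** *Suppose that a graph $\Gamma$ with $q$ edges has a schedule with $N$ moves and $\sigma$ stops. Then some network over $\Gamma$, with integer capacities and at most $\sigma+2q$ arcs, has a feasible run with $x^0=0$ and with $\theta_i>0$ for at least $N$ indices $i<K$.*

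**Proof.** Let $\Lambda$ be an integer exceeding the total duration. For each edge $f$, divide $[-\Lambda,\Lambda]$ into intervals at zero and at the loads of the stops of $f$. For each interval, create an arc over $f$ whose capacity is the length of the interval. The arc follows the orientation of $f$ if the interval lies to the right of zero, and opposes it otherwise.

To represent a load $y$, give each arc a flow equal to the length of the part of its interval between $0$ and $y$. The net flow over $f$ is then $y$. While $y$ varies within one interval, all other arcs over $f$ stay at fixed bounds.

We now follow the schedule. For each edge of the current tree, we keep in $B$ an arc whose interval contains the load. When the load must pass into the next interval, we exchange this arc for the arc of that interval.

At a move, the load of the removed edge has just reached the end of its interval, and the corresponding arc leaves. The load of the inserted edge is zero or is its load when last removed, so it is a division point. We enter the arc of the adjacent interval into which the new path drives that load.

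In both kinds of exchange, the leaving arc is at the bound that blocks the old path. The entering arc is at the bound from which it can carry flow along the new path. Hence these are valid exchanges of a feasible run. A positive amount is sent immediately before each move. ♦

**Lemma 5.** *Let $G$ have at most $n$ nodes, at most $q$ edges, and depth at least $d\ge1$. Let $D$ be a positive integer. By adding parallel edges to the active part of $G$, we can obtain a graph $\Gamma$ with at most $(d+1)q$ edges that has a schedule with at least $D^d$ moves and at most $3d^2qn^2D$ stops.*

**Proof.** For $d=1$, duplicate an edge on the $s$-$t$ path of a spanning tree, and swap the two copies $D$ times.

For $d\ge2$, choose a reduction $H$ of depth at least $d-1$, obtained by contracting a forest $C$. By induction, $H$ gives a graph $\Gamma'$ and a schedule. Each edge of $\Gamma'$ is a copy of an active edge of $H$, and hence of a two-way edge of $G$. Form $\Gamma$ by adding all these copies to the active part of $G$. We call the added edges *inner* and the original edges *outer*. There are at most $dq$ inner edges. We construct a *round* in two parts.

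*First part.* For each spanning tree $T$ of $\Gamma'$, the set $C\cup T$ is a forest of $\Gamma$ that connects $s$ to $t$. The node sets of its components do not depend on $T$. One fixed set of outer edges therefore extends all these forests to spanning trees. In this way the schedule of $\Gamma'$ becomes a schedule of $\Gamma$. Its inner loads and its stops are unchanged, and it removes no outer edge.

*Second part.* Let $f$ be an inner edge. It copies a two-way edge of $G$. So, for each direction, some $s$-$t$ path traverses $f$ in that direction and otherwise uses only outer edges. Extend these two paths to spanning trees $T_f^+$ and $T_f^-$.

Start from the last tree of the first part, visit all the trees $T_f^\pm$, and return to the first tree of the first part. By Lemma 3, this takes at most $(2dq+1)n^2\le3dqn^2$ moves. Give every tree of this trip duration 1.

At the end of the round, each inner edge $f$ has an integer load. Lengthen one visit to $T_f^+$ or $T_f^-$ so that this load becomes zero. No other inner load is affected. The round now ends with the tree and the inner loads with which it began.

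Repeat the round $D$ times. This gives at least $D\cdot D^{d-1}$ moves. The first part has the same stops in every round, since it removes only inner edges. Each move of the second part contributes at most $D$ stops in all. Thus the number of stops is at most

$$3(d-1)^2qn^2D+3dqn^2D\le3d^2qn^2D.\qquad ♦$$

### Equivalence

**Theorem 1.** *Let $G$ be a connected graph with $n$ nodes and depth $d$, without loops or parallel edges. Let $m\ge n^6$. Consider the networks over $G$ with at most $m$ arcs, parallel arcs being allowed.*

1. *On each of them, the primal, restricted dual and generic dual algorithms perform at most $(1+2m/d)^d$ pivots, counted as in Section 2, under every pivot rule.*
2. *On one of them, with integer capacities, the primal algorithm can perform at least $\lfloor m/n^6\rfloor^d$ nondegenerate pivots starting from the zero flow.*

*Consequently, for fixed $G$, each of the three algorithms has worst case $\Theta(m^d)$.*

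**Proof.** Lemma 2 gives the first part. For the second, apply Lemma 5 with $D=\lfloor m/n^6\rfloor$, and then Lemma 4. Attach the nodes outside the active part by fewer than $n$ further tree arcs. These arcs never lie on the basis path.

If $G$ has $q$ edges, then $q\le n^2/2$, and Lemma 1 gives $d\le n/2$. The number of arcs is therefore at most

$$3d^2qn^2D+2(d+1)q+n\le5d^2qn^2D\le n^6D\le m.$$

As explained in Section 2, the feasible run yields at least $D^d$ nondegenerate primal pivots. The restricted dual algorithm can perform as many pivots, and it is a special case of the generic one. ♦

It follows that one polynomial in $m$ bounds all pivot rules over a class of graphs if and only if the class has bounded depth. The worst case is linear when the active part is series-parallel, and at least quadratic otherwise.

The double fans attain the largest possible exponent, $n/2$. They have no three disjoint cycles, so they do not contain large counting gadgets of Disser and Skutella [2018] as minors. Excluding those gadgets therefore does not make every pivot rule polynomial.

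The exponent is also hard to compute.

**Corollary 1.** *Computing the depth of a graph is NP-hard.*

**Proof.** We reduce from the Hamiltonian path problem (Garey and Johnson [1979]), which remains NP-complete for graphs $F$ with an even number of nodes. Take nodes $s=c_0,c_1,c_2,c_3=t$ and three copies of $F$. Join every node of the $i$th copy to $c_{i-1}$ and $c_i$. Add two nodes adjacent to each other and to all the rest. Call this graph $G$, and let it have $n$ nodes.

If $F$ has a Hamiltonian path, then $G$ contains a spanning double fan. Networks over this fan are networks over $G$, so Theorem 1 and Lemma 1 give $d(G)=n/2$.

Conversely, if $d(G)=n/2$, Lemma 1 gives a Hamiltonian $s$-$t$ path. Deleting the six added nodes leaves at most five subpaths. Some copy of $F$ is therefore covered by a single subpath. ♦

## 5. NETWORKS WITHOUT PARALLEL ARCS

In this section, we show that the leaving rule changes the worst case when parallel arcs are forbidden. Two arcs with opposite directions may still join the same nodes. We assume that $n\le m\le n(n-1)$.

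### Feasible Runs

Fix a feasible run, and call $1,\dots,K$ its *times*. A *life* of an arc is a maximal interval of times during which it is in the tree.

An arc $e$ is *anchored at $s$* during an interval $I$ if some path $Q$ from $s$ to an endpoint of $e$ avoids $e$ and lies in $B_i$ for all $i\in I$. Every basis path in $I$ that contains $e$ then begins with $Q$, followed by $e$. Anchoring at $t$ is symmetric.

An anchored arc is thus traversed in only one direction. By Property 1, it cannot leave and return. If it enters and then leaves, its flow passes from one bound to the other. We record this as a lemma.

**Lemma 6.** *If $e$ is anchored during $I$, at most one life of $e$ meets $I$. If such a life $J$ lies in $I$ and contains neither $1$ nor $K$, then*

$$\sum_{i\in J:\ e\in P_i}\theta_i=u_e.$$

**Theorem 2.** *In a network with positive capacities and no parallel arcs, every feasible run has length at most $2^{O(n)}(m/n)^{n/4}$. This bounds the number of pivots of the primal and restricted dual algorithms under every pivot rule.*

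**Proof.** We assign to each time $\tau$ a short code, from which a reader who knows the run can recover $\tau$. The code describes a shrinking sequence of intervals containing $\tau$, starting with $[1,K]$. For an arc $e$ of $P_\tau$, let $J(e)$ be its life containing $\tau$.

For an interval $I$, let $\mathrm{core}(I)$ be the set of arcs in the components of $s$ and $t$ in $\bigcap_{i\in I}B_i$. The core has at most $n-1$ arcs and can only grow as $I$ shrinks. If all of $P_\tau$ stays in the tree during an interval containing $\tau$, that interval is $\{\tau\}$.

*Trims.* Let $I=[\alpha,\beta]$. If $\mathrm{core}([\alpha,\tau])\ne\mathrm{core}(I)$, we may replace $\beta$ by the largest $\beta'$ such that

$$|\mathrm{core}([\alpha,\beta'])|=|\mathrm{core}([\alpha,\tau])|.$$

We may trim the left end symmetrically. A trim enlarges the core, and is determined by its side and the new core size. Call $I$ *tight* if neither trim applies. Tight intervals have the following property.

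(∗) If every arc $e$ of an initial or final segment of $P_\tau$ has an endpoint of $I$ in $J(e)$, then the whole segment lies in $\mathrm{core}(I)$.

Indeed, the arc of the segment that is outside the core and nearest the terminal would belong to $\mathrm{core}([\alpha,\tau])$ or to $\mathrm{core}([\tau,\beta])$.

*Jumps.* Trim until $I$ is tight. The arcs of $P_\tau$ outside the core form a subpath $e_1,\dots,e_r$. If $r\le3$, stop. Otherwise, find one of $e_1,e_2,e_{r-1},e_r$ whose life starts last. Suppose that it is $e_1$ or $e_2$. We then make a *source jump*; a *sink jump* is symmetric.

By (∗), $J(e_1)$ lies in $I$ and contains neither endpoint of $I$. If $J(e_2)\subseteq J(e_1)$, we *mark* $e_2$. Otherwise, we mark $e_1$. Replace $I$ by the life of the marked arc, which adds $e_1$ to the core. Trim to a tight interval $I'$, and repeat the process.

In either case, each of $J(e_1)$ and $J(e_2)$ contains an endpoint of $I'$. By (∗), both arcs lie in $\mathrm{core}(I')$, so $I'\subseteq J(e_1)\cap J(e_2)$. By the choice of side, $J(e_{r-1})$ and $J(e_r)$ then contain the left endpoint of $I'$. These two arcs also lie in $\mathrm{core}(I')$, again by (∗).

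Each jump and its subsequent trims thus add at least four arcs to the core. There are fewer than $n/4$ jumps, and fewer than $n$ operations in all.

*Capacities of marked arcs.* A marked arc is anchored during its life, and this life contains neither $1$ nor $K$. Let $g$ and $g'$ be marked in two successive source jumps. Then $J(g')\subseteq J(g)$. Every basis path in $J(g')$ that contains $g'$ agrees with $P_\tau$ as far as $g'$, and so contains $g$. Lemma 6 gives $u_{g'}\le u_g$.

If equality holds, call the later jump *tied*. In that case, every $i\in J(g)$ with $\theta_i>0$ and $g\in P_i$ also satisfies $i\in J(g')$ and $g'\in P_i$. Such a time exists because $u_g>0$. The arcs marked in untied source jumps have strictly decreasing capacities. The same statements hold for sink jumps.

*The code.* We record the following information.

1. The node set of $P_\tau$.
2. The set of core sizes reached after the operations.
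3. The kind and side of each operation, in order. For a source jump, we add whether it is tied, which of $e_1,e_2$ is marked, and whether each is forward. We do likewise for a sink jump.
4. The two unordered sets of arcs marked in untied source jumps and in untied sink jumps.
5. The final list of at most three arcs outside the core.

Items 1, 2, 3 and 5 have $2^{O(n)}$ possible values. The number of values of item 4 is at most

$$2^{n/4}\sum_{j\le n/4}\binom mj\le 2^{O(n)}(m/n)^{n/4}.$$

*Decoding.* Suppose that the current interval $I$ is known. Items 2 and 3 determine a trim. Consider a source jump. The nodes of $P_\tau$ in the source component of the core form a path from $s$. Item 1 identifies its last node $y$, which is where $e_1$ begins.

If the jump is untied, its marked arc is the unused arc of largest capacity in the source set of item 4. If this arc is $e_2$, its recorded direction identifies the node that it shares with $e_1$. We then know the tail and head of $e_1$. Since there are no parallel arcs, we know $e_1$.

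If the jump is tied, let $g$ be the arc marked in the preceding source jump. Choose $i\in J(g)$ with $\theta_i>0$ and $g\in P_i$. The path $P_i$ agrees with $P_\tau$ through the newly marked arc. Following it from $y$ gives $e_1$, and also $e_2$ if $e_2$ is marked.

By Lemma 6, $J(e_1)$ is the only life of $e_1$ meeting $I$, and $J(e_2)$ is the only life of $e_2$ meeting $J(e_1)$. This determines the new interval. Sink jumps are decoded symmetrically.

Finally, take the arcs of item 5 in order, and intersect the current interval with the unique life of each that meets it. All of $P_\tau$ stays in the tree during the resulting interval, which is therefore $\{\tau\}$. Distinct times thus have distinct codes. ♦

### Runs of the Generic Dual Algorithm

**Theorem 3.** *For $n\le m\le n(n-1)$, there is a network with at most $n$ nodes, at most $m$ arcs, unit capacities and no parallel arcs on which the generic dual algorithm can perform $2^{-O(n)}(m/n)^{n/2}$ pivots. It starts with $U=\emptyset$ and uses $M=m+1$.*

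**Proof.** By Property 3, it suffices to construct a long run. Suppose that we have a network with source $a$ and sink $b$, and a run $R$ starting with $U=\emptyset$. Add nodes $w_j,z_j$ for $1\le j\le k$, and the $3k^2$ arcs

$$(w_j,a),\ (a,z_j),\ (b,z_j)\quad\text{for all }j,$$
$$(w_i,w_j),\ (z_i,z_j),\ (w_i,z_j)\quad\text{for all }i\ne j.$$

For an index set $X$ and $i\notin X$, we define a run $R(i,X)$ with source $w_i$ and sink $z_i$. It uses the old nodes and the pairs indexed by $X\cup\{i\}$. Initially $U=\emptyset$, and the tree consists of the first tree of $R$ together with the arcs $(w_j,a)$ and $(a,z_j)$ of these pairs.

If $X=\emptyset$, exchange $(a,z_i)$ for $(b,z_i)$ and perform $R$. Otherwise, do the following for each $j\in X$ in turn.

1. Exchange the tree arc at $w_i$ for $(w_i,w_j)$, and the tree arc at $z_i$ for $(z_j,z_i)$. Perform $R(j,X\setminus\{j\})$.
2. Exchange $(w_i,w_j)$ for $(w_i,z_j)$, and $(z_j,z_i)$ for $(w_j,z_i)$. Perform $R(j,X\setminus\{j\})$ backward.

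The nodes $w_i$ and $z_i$ are always leaves, so their tree arcs lie on the basis path. Each of the four entering arcs is so far unused, and hence lies in $L$. It points out of the source or into the sink, as required. The backward run is valid by Property 2. It restores the tree and the bounds on the smaller network, so the next index can be processed.

The run $R(k,\{1,\dots,k-1\})$ therefore contains $2^{k-1}(k-1)!\ge k!$ disjoint copies of $R$ or its reverse.

Put $h=\lfloor(n-2)/2\rfloor$ and $g=\min\{h,\lfloor m/(2n)\rfloor\}$. If $g=0$, then $(m/n)^{n/2}=2^{O(n)}$, and a single arc proves the claim. Otherwise $g=\Omega(m/n)$, and we can write $h$ as a sum of integers $k_l$ between $g/3$ and $g$.

Starting from a single arc, apply the construction once for each $k_l$. The resulting network has $2+2h\le n$ nodes and at most $1+3gh\le m$ arcs. Its run has length at least

$$\prod_l k_l!\ \ge\ (g/9)^h\ \ge\ 2^{-O(n)}(m/n)^{n/2}.\qquad ♦$$

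By Lemmas 1 and 2, no run is longer than $2^{O(n)}(m/n)^{n/2}$, so Theorem 3 is tight up to a factor $2^{O(n)}$. For $m=n(n-1)$, the worst case of the generic dual algorithm is $n^{n/2-o(n)}$ pivots. By Theorem 2, always dropping a most infeasible arc lowers it to at most $n^{n/4+o(n)}$.
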